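# Zero-Variance Exchangeable Pairs for Large Sparse Ising Ferromagnets at High Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exchangeable pair gives an estimator of the distribution of a statistic through ratios of transition probabilities. We ask whether the pair can be chosen, without enlarging its set of moves, so that this estimator has no error. For the magnetization of a ferromagnetic Ising model with bounded degrees, couplings, fields and susceptibility, we show that such a pair exists, using single spin flips, once the number of sites is large. Equivalently, the spins increase stochastically with their sum, as in Efron's theorem for independent trials.

The result covers large tori and subgraphs of $\mathbf Z^d$ at every temperature above the critical one, and large graphs of bounded degree at every temperature above the critical one for the tree. For subgraphs of $\mathbf Z^d$ and for graphs of bounded degree these thresholds are sharp.

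## 1 Introduction

Let $X$ be a random subset of a set $V$ of $n$ sites, and suppose that the distribution $p(k)=\mathbf P(W=k)$ of $W=|X|$ is to be found by simulation. The main example here is the Ising model. There $X$ is the set of plus spins and $2W-n$ is the magnetization.

If $(X,X')$ is an exchangeable pair and $W'=|X'|$, then

$$\frac{p(k)}{p(k-1)}=\frac{\mathbf P(W'=k\mid W=k-1)}{\mathbf P(W'=k-1\mid W=k)}.\tag{1}$$

Stein, Diaconis, Holmes and Reinert [26] estimate each transition probability in (1) by averaging $\mathbf P^X(W'=\cdot)$ over the simulated states with the given value of $W$. This is a form of transition matrix Monte Carlo; see Wang *et al.* [28] and Fitzgerald *et al.* [15]. All of its error comes from the variation of $\mathbf P^X(W'=\cdot)$ among states with the same $W$. The gains reported in [26] for the Ising model are modest, but there are many pairs to choose from. Is there one, still flipping a single spin, for which the error vanishes?

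We call such a pair *exact*. Our main result, Theorem 1, is that an exact pair exists for every sufficiently large ferromagnet with bounded degrees, couplings, fields and susceptibility. Thus there is a reversible single-flip chain under which the magnetization is itself a birth and death chain. No symmetry of the graph is needed. This is an existence theorem, and we do not give an efficient way to compute the pair.

Section 2 shows that an exact pair exists if and only if $\mathbf E(f(X)\mid W=k)$ increases with $k$ for every increasing $f$. It also treats the weaker requirement that $\mathbf E^X(W'-W)$ be linear in $W$, the *perfect case* of [26].

Section 3 proves a covariance inequality for the model conditioned on $W$.

Section 4 proves Theorem 1. The idea is that a nearly perfect pair can be rescaled into a nearly exact one. The covariance inequality then absorbs what is left.

Section 5 identifies the thresholds in temperature and derives an exact Littlewood–Offord inequality for positive coefficients.

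Monotonicity given the sum was proved by Efron [12] for independent log-concave variables. Borcea, Brändén and Liggett [6] proved it for strongly Rayleigh measures, which are negatively dependent. Other sufficient conditions are in Liggett [19], Saumard and Wellner [25], and Pellerey and Navarro [22]. We know of no earlier result giving it for the lattice Ising model. The FKG inequality orders the laws with different external fields, but it does not survive conditioning on $W$. Kuchukova *et al.* [18], following Jain *et al.* [16], proved a spectral gap bound for the conditioned model in the tree uniqueness region. Section 3 follows their plan of conditioning on plus spins until few remain free. We need an $L^1$ inequality in place of a spectral gap, and we obtain it from bounded susceptibility rather than from zero-free regions.

## 2 Exact pairs

This section reduces the question to one about stochastic order, gives examples, and sets up the Ising model.

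### 2.1 Definitions

Identify $x\subset V$ with its indicator vector $(x_v)$, and write $x+v$ and $x-v$ for adding and removing $v$. Put $D_vf(x)=f(x+v)-f(x-v)$. The sets of size $k$ form *level* $k$. Assume that the law $\mu$ of $X$ is strictly positive. Write $\mu_k$, $\mathbf E_k$ and $\mathrm{Cov}_k$ for the law, expectation and covariance given $W=k$. "Increasing" is meant in the weak sense.

An exchangeable pair $(X,X')$ is *exact* if

- $X$ and $X'$ differ in at most one site;
- $\mathbf P(W=k-1,\,W'=k)>0$ for $1\le k\le n$;
- $\mathbf P^X(W'=\cdot)$ depends on $X$ only through $W$.

Given the first two conditions, the third says precisely that the estimate of each ratio (1) is correct for every sample that meets both levels.

**Proposition 1** *An exact pair exists if and only if*

$$\mathbf E_{k-1}f\le \mathbf E_kf\quad\text{for all increasing } f \text{ and } 1\le k\le n.\tag{2}$$

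*Suppose also that (2) is strict whenever $f$ is not constant on the union of the two levels. Then the pair can be chosen so that every flip has positive probability.*

In the theory of partial orders, (2) is the normalized matching property. Proposition 1 is a version of its standard description by flows; see Kleitman [17].

**Proof of Proposition 1**

By Strassen's theorem [27], (2) holds if and only if, for each $k$, there is a coupling $\gamma_k$ of $\mu_{k-1}$ and $\mu_k$ supported on pairs $x\subset y$. For an exact pair, the law of $(X,X')$ given $W=k-1$, $W'=k$ is such a coupling. Conversely, give each of $(x,y)$ and $(y,x)$ the mass $\frac12\min\{p(k-1),p(k)\}\gamma_k(x,y)$, and put the remaining mass on the diagonal. This pair is exact.

In the strict case, put mass $\varepsilon$ on each pair $x\subset y$ between the two levels, and subtract the marginals of this measure from $\mu_{k-1}$ and $\mu_k$. There are finitely many increasing events, so for small $\varepsilon$ the remainders are still stochastically ordered. Couple them and add the subtracted mass back. ■

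### 2.2 First examples

**Example 1** (*Poisson-binomial trials.*) If the $X_v$ are independent, (2) is Efron's theorem [12]. Consecutive conditional laws can therefore be coupled to differ in exactly one site. This is used in Section 3.2.

**Example 2** (*An isolated site.*) Adjoin a site $o$ carrying an independent fair spin. If $p$ is the law of the original count, then

$$\mathbf P(X_o=1\mid W+X_o=k)=\frac{p(k-1)}{p(k-1)+p(k)}.$$

So the enlarged system can have an exact pair only if $p$ is log-concave. For two Ising spins with coupling $\beta$, log-concavity fails when $e^{2\beta}>2$. Thus Theorem 1 needs its assumption that $n$ is large.

### 2.3 The Ising model

Let $V$ be the vertex set of a graph, put $\sigma_v=2x_v-1$, and let

$$\mu(x)\propto\exp\Big(\sum_{\{v,w\}\text{ an edge}}J_{vw}\sigma_v\sigma_w+\sum_vh_v\sigma_v\Big),\qquad J_{vw}\ge0.\tag{3}$$

Let $\Gamma_{vw}$ be the expectation of $\sigma_v\sigma_w$ when $h$ is replaced by zero. The class $\mathcal I(\Delta,b,\chi)$ consists of the laws (3) on graphs of maximum degree at most $\Delta$ such that, for every $v$,

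$$|h_v|+\sum_wJ_{vw}\le b,\qquad \sum_w\Gamma_{vw}\le\chi .$$

The second condition bounds the *susceptibility*. The class is closed under reversing all spins. By Griffiths' inequality it is also closed under conditioning on a spin and deleting its site. Positive constants $c,C$ depend only on $\Delta,b,\chi$ and may change from line to line.

Put

$$r_v(x)=\frac{\mu(x+v)}{\mu(x-v)},\qquad \theta_v(x)=\frac{r_v(x)}{1+r_v(x)}.$$

Then $1/M\le r_v\le M$, where $M=e^{2b}$. To *tilt* by $z>0$ is to multiply $\mu(x)$ by $z^{|x|}$ and renormalize. Tilting leaves every $\mu_k$ unchanged. For the tilted law,

$$\frac z{M+z}\le\theta_v\le\frac{Mz}{1+Mz}.\tag{4}$$

Conditional laws of (3) increase stochastically with the values of the spins conditioned on. We also use the following case of Ding, Song and Sun [11], Theorem 1.1. For any external field, and any event $F$ fixing some spins other than the one at $w$,

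$$0\le \mathbf P(X_v=1\mid F,X_w=1)-\mathbf P(X_v=1\mid F,X_w=0)\le\Gamma_{vw}.\tag{5}$$

**Proposition 2** *For any law (3) and any site $v$, there are functions $a_w\ge0$, with $a_w$ not depending on $x_w$, such that*

$$x_v-\mathbf EX_v=\sum_wa_w(x)\,(x_w-\theta_w(x)).\tag{6}$$

*Moreover $a_v\ge1$, and if all $\theta_w\ge\theta_*$ then all $a_w\le(2/\theta_*)^n$.*

**Remark.** Sum (6) over $v$, and call the resulting coefficients $a_w$ again. For small $\lambda$, flip site $w$ with probability $\lambda a_w|x_w-\theta_w|$. This is an exchangeable pair with $\mathbf E^X(W'-W)=-\lambda(W-\mathbf EW)$. So the perfect case can be arranged at every temperature. The proof below is the coupling solution of the Poisson equation, as used by Chatterjee [9].

**Proof of Proposition 2**

The heat-bath dynamics, with each site updated at rate one, has generator $L=\sum_w(\theta_w-x_w)D_w$. Let $P_t$ be its semigroup and put $F=\int_0^\infty P_t(x_v-\mathbf EX_v)\,dt$. Then $-LF=x_v-\mathbf EX_v$, so (6) holds with $a_w=D_wF$.

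Run copies from $x+w$ and $x-w$ with the same clocks and uniform variables. They stay ordered, so $a_w(x)$ is the expected time for which they differ at $v$. If $w=v$ they differ until the first update of $v$, which gives $a_v\ge1$. In each unit of time both copies are sent to the all-plus state with probability at least $(\theta_*/2)^n$. This gives the upper bound. ■

## 3 A covariance inequality at fixed magnetization

Throughout this section $\mu\in\mathcal I(\Delta,b,\chi)$, and $m=n-k$ is the number of minus spins. Let $\|G\|$ be the Lipschitz constant of a function $G$ on its domain, for Hamming distance. Any $G$ extends to all subsets of $V$ with the same constant. For $f$ defined on levels $k-1$ and $k$, put

$$\mathcal D_k(f)=\mathbf E_k\sum_{v\in X}|D_vf(X)|.$$

This vanishes only if $f$ is constant on the union of the two levels.

**Proposition 3** *There are $\Lambda$ and $m_1$, depending only on $\Delta,b,\chi$, such that for $m\ge m_1$, $1\le k\le2m$, and all $f$ and $G$,*

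$$|\mathrm{Cov}_k(f,G)|\le\Lambda\,\|G\|\,\mathcal D_k(f).\tag{7}$$

Section 3.1 treats small $k$, and Section 3.2 bounds the effect of conditioning on one spin. Section 3.3 completes the proof, and Section 3.4 gives a weighted version.

### 3.1 Few plus spins

Put $\delta=1/((4\Delta+4)M^2)$.

**Proposition 4** *If $1\le k\le\delta m$, then (7) holds with $\Lambda=4$.*

**Proof of Proposition 4**

We use path coupling [7]. Define a chain $K$ on level $k$ as follows. Remove a uniformly chosen element, leaving a set $s$. Then insert $v\notin s$ with probability proportional to $r_v(s)$.

Start two copies from sets that differ by one swap. With probability $1/k$, remove the two differing elements, and the copies merge. Otherwise remove a common element. The insertion weights then differ at no more than $2\Delta+2$ sites, by at most $M$ each, and their totals are at least $m/M$. So the insertions can be made to agree except with probability at most $(2\Delta+2)M^2/m\le1/(2k)$. When they disagree, the copies are at most two swaps apart. Hence $\|KG\|\le(1-1/(2k))\|G\|$.

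It follows that $F=\sum_{j\ge0}K^j(G-\mathbf E_kG)$ satisfies $F-KF=G-\mathbf E_kG$ and $\|F\|\le2k\|G\|$. Let $Y\to S\to Y'$ be one step started from $\mu_k$. Given $S$, the pair $(Y,Y')$ is exchangeable. Therefore

$$\mathrm{Cov}_k(f,G)=\mathbf E\,\big(f(Y)-f(S)\big)\big(F(Y)-F(Y')\big).$$

Finally, $|F(Y)-F(Y')|\le4k\|G\|$ and $\mathbf E|f(Y)-f(S)|=\mathcal D_k(f)/k$. ■

### 3.2 Conditioning on one spin

**Proposition 5** *There are $\eta$ and $n_1$, depending only on $\Delta,b,\chi$, such that for $n\ge n_1$, $\delta m\le k\le2m$, and all $w$ and $G$,*

$$|\mathbf E_k(G\mid X_w=1)-\mathbf E_kG|\le\eta\|G\|.$$

**Proof of Proposition 5**

Tilt so that $\mathbf EW=k$. By (4), $z$ is bounded away from $0$ and $\infty$, so all $\theta_v\in[c,1-c]$. Extend $G$ to all subsets, and normalize it so that $\|G\|\le1$ and $\mathbf EG=0$.

By monotone coupling and (5), revealing one more spin changes the conditional expectation of a 1-Lipschitz function by at most $\chi$. Summing martingale increments gives

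$$\mathbf EG^2\le\chi^2n,\qquad \mathbf E(W-k)^2\le\chi^2n.\tag{8}$$

*A coupling.* Write $\mathbf E^+$ and $\mathbf E^-$ for expectation given $X_w=1$ and given $X_w=0$. Couple these two laws by exploring disagreements, as in van den Berg and Maes [3]. Start with $w$ revealed. While some unrevealed site is adjacent to a revealed disagreement, reveal it in both copies with a common uniform variable. When no such site remains, the conditional laws of the rest coincide, and we complete the copies identically.

This gives $X^-\subset X^+$. Let $N=|X^+|-|X^-|$. By (5), $\mathbf EN\le\chi$. The conditional expectations of $N$ during the exploration form a martingale with increments at most $2\chi$ in absolute value. It reaches $N$ after at most $\Delta N$ steps. Thus

$$\mathbf EN^2\le\chi^2+4\Delta\chi^3.\tag{9}$$

*Smoothing by independent trials.* Choose a set $I\not\ni w$ of at least $(n-1)/(\Delta+1)$ sites, no two adjacent. Let $\zeta$ be the configuration outside $I$. Given $\zeta$, the spins in $I$ are independent. Define

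$$\Phi_G(\zeta)=\mathbf E(G\,1_{W=k}\mid\zeta),\qquad\Phi_1(\zeta)=\mathbf P(W=k\mid\zeta),$$

$$Z(\zeta)=\sqrt n+|\mathbf E(G\mid\zeta)|+|\mathbf E(W\mid\zeta)-k|.$$

Then $\|Z\|\le2\Delta+2$, and $\mathbf EZ^2\le Cn$ by (8). We claim that if $\zeta$ and $\zeta'$ differ at one site, then

$$|\Phi_G(\zeta)|\le\frac{CZ(\zeta)}{\sqrt n},\qquad|\Phi_G(\zeta)-\Phi_G(\zeta')|\le\frac{CZ(\zeta)}n,\qquad|\Phi_1(\zeta)-\Phi_1(\zeta')|\le\frac Cn.\tag{10}$$

To prove this, remove the neighbors of that site from $I$, leaving $I'$. The spins in $I'$ have the same product law under $\zeta$ and $\zeta'$. Let $T=|X\cap I'|$, and let $q$ be its law under this product measure. Its characteristic function has modulus at most $e^{-cnt^2}$ for $|t|\le\pi$, so Fourier inversion gives

$$q(j)\le C/\sqrt n,\qquad|q(j+1)-q(j)|\le C/n.\tag{11}$$

For a configuration $\tau$ outside $I'$, let $G_\tau(j)$ be the mean of $G(\tau\cup(X\cap I'))$ given $T=j$. For $j$ outside $[0,|I'|]$, use the value at the nearer endpoint. This function is 1-Lipschitz in $\tau$. By Example 1 it is also 1-Lipschitz in $j$. Hence, if $\tau$ extends $\zeta$ and $j=k-|\tau|$,

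$$|G_\tau(j)|\le|\mathbf EG_\tau(T)|+\mathbf E|j-T|\le CZ(\zeta),\tag{12}$$

where these expectations are over $T\sim q$. Now $\Phi_G(\zeta)$ is an average of $G_\tau(j)q(j)$ over such $\tau$, and $\Phi_1(\zeta)$ is an average of $q(j)$. Any extensions of $\zeta$ and $\zeta'$ differ in at most $\Delta+1$ sites. So (11), (12) and $Z\ge\sqrt n$ give (10).

With probability at least $1/2$ we have $Z\le C\sqrt n$. On that event, the local limit theorem for independent trials (Petrov [23], Chapter VII) gives $\Phi_1\ge c/\sqrt n$ for large $n$. Consequently

$$\mathbf E\Phi_1\ge c/\sqrt n,\qquad|\mathbf E_kG|=|\mathbf E\Phi_G|/\mathbf E\Phi_1\le C\sqrt n.\tag{13}$$

*Conclusion.* Pass from $X^-$ to $X^+$ one site at a time. Along the way $Z\le Z(X^-)+CN$, and $\mathbf E^-Z^2\le Cn$. By (9), (10) and the Cauchy–Schwarz inequality,

$$|\mathbf E^+\Phi_G-\mathbf E^-\Phi_G|\le C/\sqrt n,\qquad|\mathbf E^+\Phi_1-\mathbf E^-\Phi_1|\le C/n.$$

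The same bounds hold with $\mathbf E$ in place of $\mathbf E^-$, since $\mathbf E$ is a mixture of $\mathbf E^+$ and $\mathbf E^-$. Finally,

$$\mathbf E_k(G\mid X_w=1)-\mathbf E_kG=\frac{(\mathbf E^+\Phi_G-\mathbf E\Phi_G)-(\mathbf E_kG)(\mathbf E^+\Phi_1-\mathbf E\Phi_1)}{\mathbf E^+\Phi_1}.$$

By (13), for large $n$ the numerator is at most $C/\sqrt n$ in absolute value and the denominator is at least $c/\sqrt n$. ■

### 3.3 From one spin to all spins

The next step is an $L^1$ form of the local-to-global argument used with spectral independence; see Anari *et al.* [2].

**Proof of Proposition 3**

Fix $m\ge n_1$ with $\delta m\ge\max(1,2\eta)$. Let $\Lambda_k$ be the supremum of the best constant in (7) over all laws in the class with $k+m$ sites. By Proposition 4, $\Lambda_k\le4$ for $k\le\delta m$.

Suppose $\delta m<k\le2m$. Fix a law, and let $\Lambda'$ be its best constant, which is finite. Choose a uniform element of $X$. It equals $w$ with probability $\pi_w=\mathbf E_kX_w/k$. Conditioning on it gives

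$$\mathrm{Cov}_k(f,G)=\sum_w\pi_w\mathrm{Cov}_k(f,G\mid X_w=1)+\frac1k\mathrm{Cov}_k(f,H),$$

where

$$H(x)=\sum_wx_w\big(\mathbf E_k(G\mid X_w=1)-\mathbf E_kG\big).$$

Each conditioned law is in the class, with $k-1$ plus spins and $m$ minus spins on the remaining sites. So the first term has absolute value at most

$$\Lambda_{k-1}\|G\|\sum_w\pi_w\mathbf E_k\Big(\sum_{v\in X-w}|D_vf|\;\Big|\;X_w=1\Big)\le\Lambda_{k-1}\|G\|\mathcal D_k(f).$$

By Proposition 5, $\|H\|\le\eta\|G\|$. Hence $\Lambda'\le\Lambda_{k-1}+\eta\Lambda'/k$, and so $\Lambda_k\le e^{2\eta/k}\Lambda_{k-1}$. Multiplying over $\delta m<k\le2m$ proves (7) with $\Lambda=4e^{4\eta/\delta}$. ■

### 3.4 A weighted form

Section 4 requires a slowly varying weight in (7). It matters that the leading constant does not depend on the range of the weight.

**Proposition 6** *Take $k$ and $m$ as in Proposition 3, and let $A\ge1$. Let $\omega$ be a function on levels $k-1$ and $k$ with $1/A\le\omega\le A$, and with $|D_v\omega(y)|\le A/n$ for $|y|=k$, $v\in y$. Put*

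$$\mathcal D_k^\omega(f)=\mathbf E_k\sum_{v\in X}\omega(X-v)|D_vf(X)|.$$

*Let $g$ be a function on level $k$ with $\mathbf E_kg=0$ and $\|g\|\le1$. If $n^{2/3}\ge2A$, then*

$$|\mathrm{Cov}_k(f,\omega g)|\le\big(\Lambda\|g\|+C_An^{-1/6}\big)\mathcal D_k^\omega(f),$$

*where $C_A$ depends only on $A$ and $\Lambda$.*

**Proof of Proposition 6**

Subtract a constant so that $\mathbf E_kf=0$, and write $\mathcal D=\mathcal D_k(f)$. Since $\mathcal D\le A\mathcal D_k^\omega(f)$, errors of size $C_An^{-1/6}\mathcal D$ are acceptable.

Applying (7) to $G$ and an extension of $G$ gives $\mathrm{Var}_kG\le\Lambda n\|G\|^2$. Applying it with $G=\operatorname{sign}f$ gives $\mathbf E_k|f|\le\Lambda\mathcal D$. Applying it to $|f|$ then gives, for every $Z\ge0$ on level $k$,

$$\mathbf E_k(|f|Z)\le\Lambda(\mathbf E_kZ+\|Z\|)\mathcal D.\tag{14}$$

Put $\bar\omega=\mathbf E_k\omega$ and $\alpha=n^{-1/3}$. Let $\omega_1$ be $\omega-\bar\omega$ clipped to $[-\alpha,\alpha]$, and let $g_1$ be $g$ clipped to $[-n^{5/6},n^{5/6}]$. With $\omega_2=\omega-\omega_1$ and $g_2=g-g_1$,

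$$\mathrm{Cov}_k(f,\omega g)=\mathbf E_kf\omega_2g+\mathbf E_kf\omega_1g_1+\mathbf E_kf\omega_1g_2.$$

Since $g$ is centered, (7) bounds the first term by $\Lambda\|g\|\mathcal D_k(f\omega_2)$. For $v\in y$ we have $|D_v\omega_2(y)|\le A/n\le\alpha/2$, and this difference is zero if $|\omega(y)-\bar\omega|\le\alpha/2$. The product rule therefore gives

$$\mathcal D_k(f\omega_2)\le\mathcal D_k^\omega(f)+\alpha\mathcal D+\frac{2A}\alpha\mathbf E_k\big(|f|\,|\omega-\bar\omega|\big).$$

On level $k$ we have $\|\omega\|\le A/n$, so $\mathbf E_k|\omega-\bar\omega|\le A\sqrt{\Lambda/n}$. By (14), the last two terms in the display are at most $C_An^{-1/6}\mathcal D$.

For the second term, use (7) and $\|\omega_1g_1\|\le\alpha+An^{-1/6}$.

For the third, $\|g_2\|\le1$ and $\mathbf E_k|g_2|\le n^{-5/6}\mathbf E_kg^2\le\Lambda n^{1/6}$. By (14) its absolute value is at most $\alpha\Lambda(\Lambda n^{1/6}+1)\mathcal D$. ■

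## 4 Existence of exact pairs

We now combine Proposition 2, applied in small balls, with the inequalities of Section 3.

**Theorem 1** *For every $\Delta,b,\chi$ there is an $n_0$ with the following property. Every law in $\mathcal I(\Delta,b,\chi)$ with $n\ge n_0$ sites has an exact pair in which every flip has positive probability. In particular, $\mu_0,\mu_1,\dots,\mu_n$ are stochastically increasing.*

**Proof of Theorem 1**

Let $f$ be increasing with $\mathcal D_k(f)>0$. By Proposition 1 it suffices to show that $\mathbf E_kf>\mathbf E_{k-1}f$. Reversing all spins if necessary, assume $k\le(n+1)/2$. Proposition 3 then applies for large $n$.

*An identity.* Take any tilt of $\mu$, with $p$, $r_v$ and $\theta_v$ now referring to the tilted law. Let $t_v>0$ be functions such that $t_v$ does not depend on $x_v$. Put

$$U(x)=\sum_{v\notin x}r_v(x)t_v(x),\qquad\rho(y)=\sum_{v\in y}\frac{t_v(y)}{U(y-v)}.$$

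Here $U$ is the total upward rate of the reversible chain that removes $v$ at rate $t_v$. After the rates between levels $k-1$ and $k$ are rescaled to make the upward total equal to one, $\rho$ is the downward total.

Since $\mu(x+v)=\mu(x)r_v(x)$ for $v\notin x$, summing over $x=y-v$ gives

$$\mathbf E_k\sum_{v\in X}\frac{t_v(X)}{U(X-v)}f(X-v)=\frac{p(k-1)}{p(k)}\mathbf E_{k-1}f.$$

The same computation with $f=1$ gives $\mathbf E_k\rho=p(k-1)/p(k)$. Therefore

$$\frac{p(k-1)}{p(k)}\big(\mathbf E_kf-\mathbf E_{k-1}f\big)=\mathbf E_k\sum_{v\in X}\frac{t_v(X)}{U(X-v)}D_vf(X)-\mathrm{Cov}_k(f,\rho).\tag{15}$$

The first term on the right is positive. We will choose $t$ so that it exceeds the second.

*Small $k$.* Take $z=1$ and $t_v=1$. On level $k-1$ we have $m/M\le U\le Mn$ and $\|U\|\le(\Delta+1)M$. Compare $\rho$ at two sets $s+v$ and $s+w$ in level $k$. Both sums contain the term $1/U(s)$, and the other $k-1$ terms differ by at most $C/n^2$ each. So $\|\rho\|\le Ck/n^2$. By (7), the right side of (15) is at least

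$$\Big(\frac1{Mn}-\frac{Ck}{n^2}\Big)\mathcal D_k(f).$$

This is positive for $k\le\delta'n$, where $\delta'>0$ depends only on $\Delta,b,\chi$.

*A nearly perfect pair with local rates.* From now on $\delta'n<k\le(n+1)/2$. Let $R\ge\chi$ be an integer, to be fixed below. Constants $C_R$ may depend on $R$, while $c$ and $C$ do not.

Let $S_{v,j}(x)$ be the conditional probability, under the tilt $z$, that $X_v=1$ given that $X$ agrees with $x$ outside the ball of radius $j$ about $v$. Looking only at the center of a ball is a device of Mossel and Sly [21]. Put

$$S=\frac1R\sum_{j=1}^R\sum_vS_{v,j}.$$

The function $S_{v,j}$ depends only on the sites at distance $j+1$ from $v$. Each pair of sites thus contributes for at most one $j$, and (5) gives

$$\|S\|\le\chi/R.\tag{16}$$

The ratio $S/n$ is continuous in $z$ and lies between the bounds in (4). So we can choose $z$ with $\mathbf E_kS=k$. By (4) again, this choice has all $\theta_v\in[c_0,1-c_0]$, with $c_0>0$ depending only on $\Delta,b,\chi$.

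Apply Proposition 2 to the center of each ball, under the conditional law in that ball. Summing over $v$ and averaging over $j$ gives

$$|x|-S(x)=\sum_wa_w(x)(x_w-\theta_w(x)),\qquad1\le a_w\le C_R.\tag{17}$$

Here $a_w$ depends only on sites within distance $2R+1$ of $w$, and not on $x_w$.

Take $t_w=(1-\theta_w)a_w$, so that $t_w\ge c_0$. Then $U(x)=\sum_{w\notin x}\theta_wa_w$. On levels $k-1$ and $k$,

$$cn\le U\le C_Rn,\qquad|D_vU|\le C_R.\tag{18}$$

*The rescaled pair.* On level $k$, (17) reads $\sum_{v\in y}t_v(y)=U(y)+g(y)$, where $g=k-S$. So the upward and downward totals nearly agree, and dividing by one almost normalizes the other. Precisely,

$$\rho=1+\frac gU+e,\qquad e(y)=\sum_{v\in y}\frac{t_v(y)\,D_vU(y)}{U(y)\,U(y-v)}.\tag{19}$$

Each term of $e$ is at most $C_R/n^2$ in absolute value, and its numerator depends only on sites within distance $4R+2$ of $v$. A swap therefore adds, removes or changes the numerator of at most $C_R$ terms. By (18) it changes each other term by at most $C_R/n^3$. Hence $\|e\|\le C_R/n^2$, and (7) gives

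$$|\mathrm{Cov}_k(f,e)|\le C_R\,\mathcal D_k(f)/n^2.$$

Put $\omega=n/U$. By (18) this weight satisfies the assumptions of Proposition 6 with $A=C_R$. Also $\mathbf E_kg=0$, and $\|g\|\le\chi/R$ by (16). Thus, for large $n$, the right side of (15) is at least

$$\frac1n\Big(c_0-\frac{\Lambda\chi}R-C_Rn^{-1/6}\Big)\mathcal D_k^\omega(f).$$

Neither $c_0$ nor $\Lambda$ depends on $R$. Fix $R$ with $\Lambda\chi/R\le c_0/2$, and then choose $n_0$ so that the bracket is positive for $n\ge n_0$. ■

**Remark.** The approximation (19) is itself an estimator. Given $z$, it can be evaluated in $C_Rn$ arithmetic operations. For $\delta'n<k\le(n+1)/2$, $n$ large, and the $z$ chosen above, one observation from $\mu_k$ gives the unbiased estimate $\rho(X)$ of the tilted ratio $p(k-1)/p(k)$. Since $\mathbf E_kg^2\le\Lambda n\chi^2/R^2$ and $|e|\le C_R/n$,

$$\mathrm{Var}_k\,\rho\le\frac C{R^2n}+\frac{C_R}{n^2}.$$

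So the coefficient of $1/n$ can be made arbitrarily small by computations in balls of fixed radius.

## 5 Thresholds and consequences

We first specialize to $J_{vw}=\beta$ on every edge and $h=0$. Write $\beta_c(d)$ for the critical inverse temperature of $\mathbf Z^d$.

**Theorem 2**

*(a) Let $d\ge2$. If $\beta<\beta_c(d)$, every torus $(\mathbf Z/L\mathbf Z)^d$ and every finite subgraph of $\mathbf Z^d$ with at least $n_0(\beta,d)$ sites has an exact pair. If $\beta>\beta_c(d)$, there are arbitrarily large finite subgraphs of $\mathbf Z^d$ with none.*

*(b) Let $\Delta\ge3$. If $(\Delta-1)\tanh\beta<1$, every graph with maximum degree at most $\Delta$ and at least $n_0(\beta,\Delta)$ sites has an exact pair. If $(\Delta-1)\tanh\beta>1$, there are arbitrarily large such graphs with none.*

**Remark.** The counterexamples have one isolated site. We do not settle the critical temperatures, or the torus itself for $\beta>\beta_c(d)$.

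**Proof of Theorem 2**

*Existence.* By Theorem 1 it is enough to bound the susceptibility.

For $\beta<\beta_c(d)$, the mean spin at the center of $[-j,j]^d$ with plus boundary conditions decays exponentially in $j$ (Aizenman *et al.* [1]; see [11], Corollary 1.6). By monotonicity and Griffiths' inequality, this mean bounds $\Gamma_{vw}$ whenever $v$ and $w$ are at sup-norm distance $j+1$, on the torus or on a subgraph of $\mathbf Z^d$. So $\sum_w\Gamma_{vw}$ is bounded.

For (b), Fisher [14] bounds $\Gamma_{vw}$ by the sum of $(\tanh\beta)^{\text{length}}$ over self-avoiding paths from $v$ to $w$. This gives

$$\sum_w\Gamma_{vw}\le1+\frac{\Delta\tanh\beta}{1-(\Delta-1)\tanh\beta}.$$

*Nonexistence.* In each low-temperature case there are $\varepsilon>0$ and graphs with $n\to\infty$ such that

$$\mathbf P(|2W-n|\le\varepsilon n)\to0.\tag{20}$$

In (a), take boxes with free boundary. For $d\ge3$, (20) follows from Pisztora [24] together with Bodineau [4, 5]; for $d=2$ see Couronné and Messikh [10]. In (b), take locally tree-like $\Delta$-regular expanders and use Montanari, Mossel and Sly [20], Theorems 2.4 and 2.5.

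The law $p$ is symmetric about $n/2$. If it were log-concave it would decrease away from $n/2$, and the probability in (20) would be at least $\varepsilon-o(1)$. So for large $n$ it is not log-concave. Adjoin an isolated site and apply Example 2. ■

Finally we return to the general class. Erdős [13] showed that, for independent fair signs, equal coefficients maximize the concentration of a weighted sum. Chang [8] bounded the concentration for Ising spins by $C/\sqrt n$, at every temperature and for coefficients of either sign. Under our assumptions, and for positive coefficients, the maximum can be found exactly.

**Corollary 1** *Under the assumptions of Theorem 1, $p$ is log-concave. Moreover, let $c_v\ge1$ for all $v$, and let $B$ be a half-open interval of length $2j$, with $j$ a positive integer. Then*

$$\mathbf P\Big(\sum_vc_v\sigma_v\in B\Big)\le\max_i\mathbf P(i\le W<i+j).$$

*Equality holds when all $c_v=1$ and $B$ is suitably placed.*

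**Proof of Corollary 1**

Adjoining an isolated site keeps the law in $\mathcal I(\Delta,b,\chi)$. So Theorem 1 and Example 2 give log-concavity.

Join the couplings of Proposition 1 into a random chain $Y_0\subset Y_1\subset\dots\subset Y_n$ with $Y_k\sim\mu_k$. The weighted sum grows by at least 2 at each step, so it lies in $B$ for at most $j$ indices. Thus the numbers $\mu_k(\sum c_v\sigma_v\in B)$ lie in $[0,1]$ and add up to at most $j$. Their sum with weights $p(k)$ is then at most the sum of the $j$ largest values of $p$. By log-concavity these can be taken to be consecutive. The case of equality is immediate. ■

## References

[1] M. AIZENMAN, D.J. BARSKY, AND R. FERNÁNDEZ (1987). The phase transition in a general class of Ising-type models is sharp. *J. Statist. Phys.* **47**, 343–374.

[2] N. ANARI, K. LIU, AND S. OVEIS GHARAN (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. *Proc. 61st FOCS*, 1319–1330.

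[3] J. VAN DEN BERG AND C. MAES (1994). Disagreement percolation in the study of Markov fields. *Ann. Probab.* **22**, 749–763.

[4] T. BODINEAU (2005). Slab percolation for the Ising model. *Probab. Theory Related Fields* **132**, 83–118.

[5] T. BODINEAU (2006). Translation invariant Gibbs states for the Ising model. *Probab. Theory Related Fields* **135**, 153–168.

[6] J. BORCEA, P. BRÄNDÉN, AND T.M. LIGGETT (2009). Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* **22**, 521–567.

[7] R. BUBLEY AND M. DYER (1997). Path coupling: a technique for proving rapid mixing in Markov chains. *Proc. 38th FOCS*, 223–231.

[8] Y. CHANG (2024). Littlewood–Offord problems for Ising models. arXiv:2408.05720.

[9] S. CHATTERJEE (2005). *Concentration Inequalities with Exchangeable Pairs*. Ph.D. thesis, Stanford University.

[10] O. COURONNÉ AND R.J. MESSIKH (2004). Surface order large deviations for 2D FK-percolation and Potts models. *Stochastic Process. Appl.* **113**, 81–99.

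[11] J. DING, J. SONG, AND R. SUN (2023). A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields* **186**, 477–492. arXiv:2107.09243.

[12] B. EFRON (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* **36**, 272–279.

[13] P. ERDŐS (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* **51**, 898–902.

[14] M.E. FISHER (1967). Critical temperatures of anisotropic Ising lattices. II. General upper bounds. *Phys. Rev.* **162**, 480–485.

[15] M. FITZGERALD, R.R. PICARD, AND R.N. SILVER (2000). Monte Carlo transition dynamics and variance reduction. *J. Statist. Phys.* **98**, 321–345.

[16] V. JAIN, M. MICHELEN, H.T. PHAM, AND T.-D. VUONG (2023). Optimal mixing of the down-up walk on independent sets of a given size. arXiv:2305.06198.

[17] D.J. KLEITMAN (1974). On an extremal property of antichains in partial orders. The LYM property and some of its implications and applications. In *Combinatorics*, Math. Centre Tracts **56**, 77–90.

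[18] A. KUCHUKOVA, M. PAPPIK, W. PERKINS, AND C. YAP (2024). Fast and slow mixing of the Kawasaki dynamics on bounded-degree graphs. arXiv:2405.06209.

[19] T.M. LIGGETT (2000). Monotonicity of conditional distributions and growth models on trees. *Ann. Probab.* **28**, 1645–1665.

[20] A. MONTANARI, E. MOSSEL, AND A. SLY (2012). The weak limit of Ising models on locally tree-like graphs. *Probab. Theory Related Fields* **152**, 31–51. arXiv:0912.0719.

[21] E. MOSSEL AND A. SLY (2013). Exact thresholds for Ising–Gibbs samplers on general graphs. *Ann. Probab.* **41**, 294–328.

[22] F. PELLEREY AND J. NAVARRO (2022). Stochastic monotonicity of dependent variables given their sum. *TEST* **31**, 543–561.

[23] V.V. PETROV (1975). *Sums of Independent Random Variables*. Springer, Berlin.

[24] A. PISZTORA (1996). Surface order large deviations for Ising, Potts and percolation models. *Probab. Theory Related Fields* **104**, 427–466.

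[25] A. SAUMARD AND J.A. WELLNER (2017). Efron's monotonicity property for measures on $\mathbf R^2$. arXiv:1707.04472.

[26] C. STEIN, P. DIACONIS, S. HOLMES, AND G. REINERT (2004). Use of exchangeable pairs in the analysis of simulations. In *Stein's Method: Expository Lectures and Applications*, IMS Lecture Notes Monogr. Ser. **46**, 1–26.

[27] V. STRASSEN (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36**, 423–439.

[28] J.S. WANG, T.K. TAY, AND R.H. SWENDSEN (1999). Transition matrix Monte Carlo reweighting and dynamics. *Phys. Rev. Lett.* **82**, 476–479.
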